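# The GKK Algorithm Follows Exactly the Rankable Itineraries over Simple Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the algorithm of Gurvich, Karzanov and Khachiyan (GKK) selects some vertices and raises their potential by a common amount $\delta$. Let such an iteration last $\delta$ units of time, and call the set of times at which a vertex is selected its *itinerary*. We determine which itineraries occur in simple mean-payoff games, those without a simple cycle of weight zero. Up to time $2^k$, games of size polynomial in $k$ produce exactly the sets $S$ whose rank function $t\mapsto|S\cap[0,t)|$ has Boolean circuits of size polynomial in $k$. A circuit of size $s$ yields a game with $s\,k^{O(1)}$ vertices whose only cycle is a loop. The converse uses the recent polynomial algorithms for mean-payoff games.

It follows that deciding whether two vertices are ever selected together is NP-complete, and that counting the iterations is #P-complete. Under the strong exponential time hypothesis, the pseudopolynomial bound for answering these questions by running the algorithm cannot be improved by a polynomial factor.

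## 1 Introduction

#### Mean-payoff games and the GKK algorithm

A mean-payoff game is played on a finite directed graph with integer weights. Each vertex belongs to Min or to Max, and its owner chooses the next edge. Min wants the long-run average weight to be small, and Max wants it to be large. The game is *simple* if none of its simple cycles has weight zero.

The GKK algorithm [GKK88] solves these games by potential reductions. Over a simple game, an iteration computes the set $P^*$ of vertices from which Max can force the first nonzero weight to be positive. It then raises the potential of all of $P^*$ by the largest admissible step $\delta$.

For an example, take a vertex $\bot$ with a loop of weight $-1$, and a vertex $\top$ with an edge of weight $4$ to $\bot$. Add a Max vertex $u$ with edges of weight $1$ to $\bot$ and $-2$ to $\top$. The run is as follows.

| iteration | 0 | 1 | 2 | 3 |
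|---|---|---|---|---|
| $P^*$ | $\{\top,u\}$ | $\{\top\}$ | $\{\top,u\}$ | $\varnothing$ |
| step $\delta$ | 1 | 2 | 1 | $\infty$ |
| times covered | 0 | 1, 2 | 3 | 4, 5, … |

The itinerary of $u$ is $\{0,3\}$.

Earlier work concerns the length of runs. Let $n$, $m$ and $N$ be the number of vertices, the number of edges and the largest absolute weight. Pisaruk [Pis99] bounded the number of iterations by $O(n^2N)$. For simple games, Ohlmann [Ohl21] obtained the bound $N+E^++E^-+1$, where $E^+$ and $E^-$ are the largest magnitudes of finite energy and dual-energy values. He also obtained $O(2^{n/2})$, using the analysis of [DKZ19]. Lebedev [Leb16] gave exponential examples for potential transformations, and Loff and Skomra [LS24] describe parametric games with exponentially many breakpoints.

Other methods have recently solved mean-payoff games in quasipolynomial time [Ope26a, Ope26b], and then in polynomial time of high degree (see [Com26, LXF26]).

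#### Predicting algorithms

For several pivoting algorithms, long runs are known to carry out hard computations. Disser and Skutella [DS15] showed that counting the iterations of the simplex and successive shortest path algorithms is NP-hard. Predicting a run is PSPACE-complete for some simplex rules [APR14], for Dantzig's rule [FS15] and for all-switches strategy improvement [FS16]. In contrast, one can test in polynomial time whether a basis lies on the path of the shadow vertex rule [APR14]. We know of no such result for the GKK algorithm, and of no exact description of the behaviours that any of these algorithms can display.

#### Our contribution

We ask what a run of the GKK algorithm can look like: which sets are the itinerary of a vertex in a small simple game?

There is one obstruction. The potential of a vertex at time $t$ counts the elements of its itinerary below $t$, and it can be computed without running the algorithm. So an itinerary must be *rankable*, in a circuit version of the sense of Goldberg and Sipser [GS91]. This is more than being easy to recognise, since ranking the satisfying assignments of a circuit is #P-hard.

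Our main result is that there is no other obstruction (Theorem 5). If the rank function of $S\subseteq[0,2^k)$ has a circuit of size $s$, then $S$ is exactly the itinerary of a vertex in a game with $s\,k^{O(1)}$ vertices. This game has no cycle apart from one loop, and for such games the size is optimal up to the factor $k^{O(1)}$ (Theorem 4). For instance, a game of size $k^{O(1)}$ can make the algorithm select a given vertex in iteration $j<2^k$ precisely when $j$ is a perfect square.

The difficulty is that a game has very poor arithmetic. It takes minima and maxima and adds constants, so everything it computes is monotone and 1-Lipschitz in $t$. It cannot add two computed quantities, nor amplify a small difference. The classical formula [McS34] writes any rank function with these operations, but it uses a term for each corner of the graph of the function. Density theorems for Lipschitz networks, such as [ALG19], likewise take no account of computational complexity. We show that these operations are as efficient as Boolean circuits, up to a factor $k^{O(1)}$, on every rank function. This is reminiscent of Berkowitz's theorem on slice functions [Ber82].

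We complement the characterisation by classifying prediction problems over simple games (Theorem 11).

- The set $P^*$ at a given time is computable in polynomial time.
- Deciding whether two vertices are ever in $P^*$ together is NP-complete.
- Counting the iterations is #P-complete.
- Finding $P^*$ at a given iteration is Turing-equivalent to #P.

So, unlike for strategy improvement, none of these problems is PSPACE-hard unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$. Under the strong exponential time hypothesis (SETH), the $O(m(N+E^++E^-))$ cost of running the algorithm is essentially optimal for the second and third problems (Theorem 12). This lower bound concerns predicting the run, not solving the game.

Section 2 fixes notation, and Section 3 shows that itineraries are rankable. Section 4 proves the main result, and Section 5 applies it to prediction.

## 2 Preliminaries

Intervals are intervals of integers. We write $[x]_t=\max(0,\min(t,x))$.

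#### Games and potentials

A game consists of a finite directed graph $(V,E)$ in which every vertex has an outgoing edge, weights $w:E\to\mathbb Z$, and an owner for each vertex. The symbol $\operatorname{opt}_{vv'}$ denotes the minimum over the edges leaving $v$ if Min owns $v$, and the maximum otherwise. With a slight abuse, we call a game *acyclic* if its only simple cycle is a loop of negative weight. Acyclic games are simple.

The energy value $\mathrm{En}^+(v)$ is the value from $v$ when Min pays the supremum of the prefix sums of the play, the empty prefix included. The dual-energy value $\mathrm{En}^-(v)$ is defined with the infimum. They satisfy

$$\mathrm{En}^+(v)=\max\Big(0,\operatorname{opt}_{vv'}\big(w(vv')+\mathrm{En}^+(v')\big)\Big),\qquad \mathrm{En}^-(v)=\min\Big(0,\operatorname{opt}_{vv'}\big(w(vv')+\mathrm{En}^-(v')\big)\Big).\tag{1}$$

In a simple game, exactly one of the two is finite at each vertex, and its magnitude is at most $(n-1)N$ [BCDGR11, Ohl21]. We let $E^+$ and $E^-$ be the largest magnitudes of their finite values, or $0$ if there are none. We put $B=N+E^++E^-\le 2nN$.

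Reducing by a potential $\phi:V\to\mathbb R$ replaces the weights by $w_\phi(vv')=w(vv')+\phi(v')-\phi(v)$, which preserves the weights of cycles. The extremal weight of $v$ is then $\mathrm{ext}_\phi(v)=\operatorname{opt}_{vv'}w_\phi(vv')$.

#### The GKK algorithm and its itineraries

In a simple game, every infinite path contains a nonzero weight. Hence $V$ splits into the set $N^*$, from which Min can force the first such weight to be negative, and the set $P^*$, from which Max can force it to be positive. From $N^*$, Min can ensure that the next edge is negative, or is zero and ends in $N^*$. The dual statement holds for $P^*$.

Call an integer $\theta\ge0$ *admissible* if, after reducing by $\theta\mathbf 1_{P^*}$, extremal weights are $\le 0$ on $N^*$ and $\ge0$ on $P^*$. As $\theta$ grows, weights leaving $N^*$ do not decrease and weights leaving $P^*$ do not increase. The admissible values therefore form an interval, which contains $0$ and $1$ by the previous paragraph. Let $\delta$ be its supremum. This is the quantity $\min(-\delta^-,\delta^+)$ of [Ohl21, Section 3].

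An *iteration* computes $P^*$ and $\delta$, in time $O(m)$. If $\delta=\infty$ it is the last one. Otherwise the game is reduced by $\delta\mathbf 1_{P^*}$ and the next iteration begins.

Number the iterations from $0$ and let $\delta^j$ be their steps. Iteration $j$ *starts* at time $t_j=\delta^0+\dots+\delta^{j-1}$ and covers the times in $[t_j,t_j+\delta^j)$. We write $P^*_t$ for the set $P^*$ of the iteration covering $t$, and define

$$I(v)=\{t\ge0\mid v\in P_t^*\},\qquad \Phi_t(v)=|I(v)\cap[0,t)|.$$

The set $I(v)$ is the *itinerary* of $v$. Iteration $j$ operates on the input game reduced by $\Phi_{t_j}$.

#### Circuits and staircases

Throughout, $k\ge2$ and $T=2^k$ unless stated otherwise. Circuits are Boolean with fan-in two, their size includes their inputs, and they read and write integers in binary. Running times refer to the word RAM.

A *staircase* is a function $g:[0,T]\to\mathbb Z$ with $g(0)=0$ and all increments $g(t+1)-g(t)$ in $\{0,1\}$. The sequence of increments is its *word*. Staircases are exactly the rank functions $\mathrm{rk}_S(t)=|S\cap[0,t)|$ of the sets $S\subseteq[0,T)$.

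## 3 Itineraries are rankable

Fix a simple game. The potential at time $t$ has a description that does not mention the algorithm.

**Lemma 1.** *For every $t\ge0$, the potential $\Phi_t$ is the unique solution $\phi:V\to\mathbb R$ of*

$$\phi(v)=\Big[\operatorname{opt}_{vv'}\big(w(vv')+\phi(v')\big)\Big]_t\qquad\text{for all }v\in V.\tag{2}$$

That $\Phi_t$ is a solution is essentially the invariant of [Ohl21, Section 4]. Uniqueness is the finite-box comparison lemma of [Ope26b]. The second item below refines Ohlmann's pseudopolynomial bound slightly. Both lemmas are proved in the appendix.

**Lemma 2.**

1. *An iteration starts at time $t\ge1$ if and only if $P_t^*\ne P^*_{t-1}$.*
2. *For $t\ge B$, we have $\Phi_t(v)=\mathrm{En}^+(v)$ if this value is finite, and $\Phi_t(v)=t+\mathrm{En}^-(v)$ otherwise. In particular, no iteration starts after time $B$.*

We use the following recent result, which rests on OpenAI's price search. It is needed only for the first bound of Theorem 4 and the first item of Theorem 11.

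**Theorem 3** ([LXF26, Lemma 5]). *Given any game and a rational $H>0$, one can compute in polynomial time a vector $x\in\mathbb Q^V$ such that $x(v)=\max\big(-H,\min\big(H,\operatorname{opt}_{vv'}(w(vv')+x(v'))\big)\big)$ for all $v$.*

Taking $H=t/2$ and $\phi=x+t/2$ computes $\Phi_t$ in time polynomial in the size of the game and in $\log t$.

**Theorem 4.** *Let $v$ be a vertex of a simple game and let $S=I(v)\cap[0,T)$. Then $\mathrm{rk}_S$ has a circuit of size $(n+k)^{O(1)}$. If the game is acyclic, it has one of size $O(mk)$.*

*Proof.* We have $\mathrm{rk}_S(t)=\Phi_t(v)$. For $t\le T$, truncating the weights to $[-T,T]$ does not change the solutions of (2). The first bound follows by converting the algorithm of Theorem 3 into a circuit.

In an acyclic game, the vertex carrying the loop has no other edge, so (2) gives it the value $0$. The other values follow in reverse topological order, by $O(m)$ additions and comparisons of $O(k)$-bit integers. ∎

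## 4 Rankable sets are itineraries

This section establishes the converse.

**Theorem 5.** *Let $S_1,\dots,S_r\subseteq[0,T)$ be sets whose rank functions are given by circuits of total size $s$. In time $s\,k^{O(1)}$ one can build an acyclic game of out-degree at most two, with $s\,k^{O(1)}$ vertices, containing vertices $v_1,\dots,v_r$ such that*

$$I(v_i)=S_i\qquad\text{for all }i.$$

*In this game $N=E^+=T$ and $E^-=0$. The iterations start at times $0,1,\dots,T$, and the last one has $P^*=\varnothing$.*

Thus $v_i$ is selected in iteration $j$ exactly when $j\in S_i$. These games also meet the bound $B+1$ on the number of iterations within a factor of two.

We first replace games by a more convenient model. The proof then has two steps. Step one handles staircases whose word has no long constant factor, by locating the graph of the staircase at finer and finer scales. Step two writes an arbitrary staircase as a composition of such staircases.

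#### Programs

A *program* is a list of functions of $t\in[0,T]$. It begins with the functions $0$ and $t$. Each further function is

$$\min(h,h'),\qquad\max(h,h')\qquad\text{or}\qquad[h+c]_t,$$

where $h,h'$ occur earlier and $c\in[-T,T]$ is a constant. Every function of a program takes values in $[0,t]$.

**Lemma 6.** *For a program of length $\sigma$ there is an acyclic game with $\sigma$ vertices and out-degree at most two, in which each function $h$ of the program has a vertex $v_h$ with $\Phi_t(v_h)=h(\min(t,T))$ for all $t\ge0$. It satisfies $N=E^+=T$ and $E^-=0$.*

*Proof.* We build one vertex for each function.

- The function $0$ gets a vertex $\bot$ with a loop of weight $-1$.
- The function $t$ gets a vertex $\top$ with an edge of weight $T$ to $\bot$.
- A minimum or maximum gets a vertex of the corresponding player, with zero edges to $v_h$ and $v_{h'}$.
- The function $[h+c]_t$ gets a Min vertex, with an edge of weight $c$ to $v_h$ and a zero edge to $\top$.

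Of two parallel edges we keep the lighter one.

Put $t'=\min(t,T)$. By (2), $\Phi_t(\bot)=0$ and $\Phi_t(\top)=t'$. The formula follows by induction, since $[\min(h(t')+c,t')]_t=[h(t')+c]_{t'}$. All energy values are finite, so $E^-=0$, and Lemma 2 gives $E^+=T$. ∎

Programs can be run between two functions that are already computed.

**Lemma 7.** *Suppose a program contains functions $L\le U$, and $g$ has a program of length $\sigma$. Then at most $3\sigma$ further instructions compute $L+g(U-L)$.*

*Proof.* For each function $h$ in the program of $g$ we compute $\tilde h=L+h(U-L)$. The initial functions become $L$ and $U$. Minima and maxima are unchanged. Since $0\le L\le U\le t$, the instruction $[h+c]_t$ becomes $\max(L,\min(U,[\tilde h+c]_t))$. ∎

#### Step one: mild staircases

A staircase is *mild* if its word contains neither $0000$ nor $1111$.

**Proposition 8.** *A mild staircase $g$ with a circuit of size $s$ has a program of length $s\,k^{O(1)}$.*

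Put $\bar g(t)=t-g(t)$. Both $g$ and $\bar g$ increase by at least $\lfloor d/4\rfloor$ over any $d$ consecutive steps. For $p\in[0,T]$ and $J\subseteq[0,T]$, define the *cone* at $p$ and the envelope of $J$ by

$$\Lambda_p(t)=\min\big(g(p),\,t-\bar g(p)\big),\qquad \Lambda_J=\max_{p\in J}\Lambda_p,$$

with $\Lambda_\varnothing=-\infty$. We have

$$g(t)-\Lambda_p(t)=\max\big(g(t)-g(p),\ \bar g(p)-\bar g(t)\big)\ge\lfloor|t-p|/4\rfloor.$$

Hence $\Lambda_p\le g$, with equality at $p$, and $g$ is the maximum of all its cones. Our aim is to compute exponentially many cones at once.

Two facts make this possible. First, distant cones only meet far below $g$. For every integer $d\ge0$,

$$|p-q|\ge8d\quad\Longrightarrow\quad\min(\Lambda_p,\Lambda_q)\le g-d,\tag{3}$$

because every $t$ is at distance at least $4d$ from $p$ or from $q$.

Second, a cone is determined by a cone on each side. For $p\le x\le q$,

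$$\Lambda_x=\min\big(\Lambda_p+g(x)-g(p),\ \ \Lambda_q+\bar g(q)-\bar g(x)\big).\tag{4}$$

Indeed, the first argument is the minimum of $g(x)$ and a quantity $\ge t-\bar g(x)$. The second is the minimum of $t-\bar g(x)$ and a quantity $\ge g(x)$.

Fix a power of two $Q$ with $8\le Q\le T/2$. We first compute $g$ on the window $W=[Q,2Q]$, where

$$g\ge Q/4\qquad\text{and}\qquad t-g\ge Q/4.\tag{5}$$

Write $h\sim_dh'$ if $\max(h,g-d)=\max(h',g-d)$ on $W$. In words, we ignore whatever happens at depth $d$ or more below $g$. We use the following immediate rules.

- The relation $\sim_d$ is an equivalence, compatible with $\min$ and $\max$.
- It implies $\sim_{d'}$ for all $d'\le d$.
- If $h\sim_d h'$, then $h+c\sim_{d-c}h'+c$.
- Up to $\sim_d$, terms that are $\le g-d$ may be dropped from a maximum.

Let $\lambda\le Q/8$ be a power of two. A *comb* of pitch $\lambda$ is one of the sixteen sets $\{p\in W\mid p\equiv\rho\lambda\pmod{16\lambda}\}$, for $\rho\in[0,15]$. A *literal* of a comb is the set of its points having a prescribed value at a prescribed binary digit. There are $O(k)$ literals of pitch $\lambda$. A program is *ready at pitch $\lambda$* if, for each such literal $J$, it contains a function $h\sim_{2\lambda}\Lambda_J$.

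**Lemma 9.** *Consider a program that is ready at pitch $\lambda$, and a subset $J$ of a comb of pitch $\lambda$. Let $a:J\to[0,\lambda)$, and suppose that a circuit of size $s'$ recognises $J$ within the comb and computes $a$ on $J$.*

1. *With $O(s')$ further instructions one can compute some $h\sim_{2\lambda}\Lambda_J$.*
2. *With $O(ks')$ further instructions one can compute some $h\sim_\lambda\max_{p\in J}(\Lambda_p+a(p))$.*

*Proof.* (1) Let $J_1,J_2$ be subsets of the comb. Then $\max(\Lambda_{J_1},\Lambda_{J_2})=\Lambda_{J_1\cup J_2}$. Distinct points of the comb are at distance at least $16\lambda$, so (3) gives

$$\min(\Lambda_{J_1},\Lambda_{J_2})=\max_{p\in J_1,\,q\in J_2}\min(\Lambda_p,\Lambda_q)\sim_{2\lambda}\Lambda_{J_1\cap J_2}.$$

Push the negations of the circuit to its inputs, which at most doubles its size. Then replace inputs by the functions of the literals, disjunctions by $\max$ and conjunctions by $\min$.

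(2) We add $a$ one binary digit at a time. Let

$$A_i=\max_{p\in J}\big(\Lambda_p+(a(p)\bmod2^i)\big).$$

For $i=0,\dots,\log_2\lambda$ we compute $h_i\sim_{2\lambda-2^i}A_i$. The last of these functions is the one we want, and item 1 provides $h_0$.

Let $2^i<\lambda$, and let $J_i$ be the set of $p\in J$ for which digit $i$ of $a(p)$ is $1$. By item 1 we compute $e_i\sim_{2\lambda}\Lambda_{J_i}$. Set

$$h_{i+1}=\max\big(h_i,\ \min(h_i,\,e_i+2^i)+2^i\big).$$

On $W$ we have $e_i\le g$, so both sums lie between $0$ and $g+\lambda$. This is at most $t$ by (5). The additions can therefore be performed by clipped instructions without changing their values on $W$.

By the rules above,

$$h_{i+1}\sim_{2\lambda-2^{i+1}}\max\big(A_i,\ \min(A_i,\Lambda_{J_i}+2^i)+2^i\big).$$

Expand the inner minimum as a maximum over pairs $(p,q)\in J\times J_i$, and add $2^i$. A pair with $p=q$ contributes $\Lambda_p+(a(p)\bmod 2^i)+2^i$, which is the term of $A_{i+1}$ at $p$. By (3), a pair with $p\ne q$ contributes at most $g-2\lambda+2^{i+1}$ and may be dropped. The terms of $A_{i+1}$ at points outside $J_i$ are supplied by $A_i$, and $A_i\le A_{i+1}$. Hence $h_{i+1}\sim_{2\lambda-2^{i+1}}A_{i+1}$. ∎

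Adding $a$ has used up half of the available depth. This is what we can afford when the pitch is halved.

*Proof of Proposition 8.* We make the program ready at pitches $Q/8,Q/16,\dots,1$ in turn.

At pitch $\lambda=Q/8$, each comb has at most one point. By (5), $g-2\lambda\ge0$ on $W$. So the function $0$ serves for an empty literal, and

$$[\Lambda_p]_t=\min\big([0+g(p)]_t,\ [t-\bar g(p)]_t\big)$$

serves for a literal $\{p\}$.

Now suppose the program is ready at pitch $\lambda\ge2$. A literal of pitch $\lambda/2$ is the union of two sets, each contained in one residue class modulo $16\lambda$. It suffices to compute $h\sim_\lambda\Lambda_J$ for each such set $J$, and to take the maximum of the two.

If $J$ consists of multiples of $\lambda$, we apply item 1 of Lemma 9.

Otherwise its points are odd multiples of $\lambda/2$. For $x\in J$ let $x^\pm=x\pm\lambda/2$. These points lie in $W$, because the endpoints of $W$ are multiples of $\lambda$. The points $x^-$ lie in one comb of pitch $\lambda$, and the points $x^+$ lie in another. Define

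$$A^-=\max_{x\in J}\big(\Lambda_{x^-}+g(x)-g(x^-)\big),\qquad A^+=\max_{y\in J}\big(\Lambda_{y^+}+\bar g(y^+)-\bar g(y)\big).$$

The added amounts lie in $[0,\lambda/2]$ and have circuits of size $O(s+k)$. Item 2 of Lemma 9 therefore gives $h^\pm\sim_\lambda A^\pm$.

Expand $\min(A^-,A^+)$ over pairs $(x,y)$. By (4), a pair with $x=y$ contributes $\Lambda_x$. If $x\ne y$, then $|x^--y^+|\ge15\lambda$. By (3) with $d=3\lambda/2$, such a pair contributes at most $g-3\lambda/2+\lambda/2=g-\lambda$. Hence $\min(h^-,h^+)\sim_\lambda\Lambda_J$, and the program is ready at pitch $\lambda/2$.

At pitch $1$ the literals cover $W$. The maximum $h_Q$ of their functions satisfies $h_Q\sim_2\Lambda_W$. On $W$ we have $\Lambda_W=g$, so $h_Q=g$ there.

It remains to join the windows. The function

$$\min\big(h_Q,\ [0+g(2Q)]_t,\ [t-\bar g(Q)]_t\big)$$

equals $g$ on $W$. It is at most $g$ after $W$ thanks to its second argument, and before $W$ thanks to its third. So $g$ is the maximum of these functions over all $Q$, together with the clipped cones $[\Lambda_p]_t$ for $p\le\min(8,T)$.

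There are $O(k)$ windows, $O(k)$ pitches per window and $O(k)$ literals per pitch. Each literal costs $O(k(s+k))$ instructions. ∎

#### Step two: sorting on a Galton board

Mildness was essential in (3). Along a long constant factor, the graph of $g$ coincides with many of its cones, and they can no longer be told apart. We get around this by routing the letters of an arbitrary word through a Galton board. Every bin makes errors on purpose, so that its decisions form a mild word, and a majority vote cancels all the errors. The board follows the martingale boosting of Long and Servedio [LS05], with randomness replaced by rotor-routing as in [CS06].

**Proposition 10.** *Every staircase $f$ with a circuit of size $s$ has a program of length $s\,k^{O(1)}$.*

*Proof.* View each position $p\in[0,T)$ as a ball of colour $f(p+1)-f(p)$. The board has rows $i=0,\dots,12k$, and row $i$ has bins $(i,0),\dots,(i,i)$. All balls start in bin $(0,0)$. A ball in bin $(i,j)$ either *stays*, going to $(i+1,j)$, or *rises*, going to $(i+1,j+1)$. Within each bin, order the balls by position and apply these rules.

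- Among the balls of colour $1$, the third, sixth, ninth, … stay, and the others rise.
- Among the balls of colour $0$, the third, sixth, ninth, … rise, and the others stay.

*The board sorts without error.* Give a ball of colour $1$ in bin $(i,j)$ the mass $2^{-j}$. In each bin, at most a third of these balls stay, and the others lose half their mass. So each row multiplies their total mass by at most $2/3$. In the last row the total is at most $2^k(2/3)^{12k}$, which is less than $2^{-6k}$ because $2^{19}<3^{12}$. Every ball of colour $1$ therefore ends in a bin with $j>6k$. Exchanging the roles of rising and staying, every ball of colour $0$ ends with $j<6k$.

Let $R_{i,j}(t)$ count the balls of position less than $t$ that visit a bin $(i,j')$ with $j'\ge j$. We have just shown that

$$R_{12k,\,6k}=f.$$

*Each bin is a mild staircase.* Let $g_{i,j}(x)$ be the number of rising balls among the first $x$ balls of bin $(i,j)$. A sequence of consecutive balls that all rise contains at most two balls of colour $1$ and at most one of colour $0$. So four consecutive balls cannot all rise, and symmetrically they cannot all stay. Extend the word of $g_{i,j}$ to length $T$ by letters each of which differs from its predecessor. This gives a mild staircase.

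We have $R_{i,0}(t)=t$ and $R_{i,i+1}(t)=0$. For $0\le j\le i$,

$$R_{i+1,j+1}=R_{i,j+1}+g_{i,j}\big(R_{i,j}-R_{i,j+1}\big),\tag{6}$$

since the balls of position less than $t$ in bin $(i,j)$ are its first $R_{i,j}(t)-R_{i,j+1}(t)$ balls.

*Each bin has a small circuit.* Among the positions less than $t$, there are $f(t)$ balls of colour $1$ and $t-f(t)$ of colour $0$. A bin that receives $x$ of these balls of one colour sends $\lfloor x/3\rfloor$ one way and the rest the other way. Hence a single evaluation of $f$, followed by $k^{O(1)}$ gates, computes all the numbers $R_{i,j}(t)$.

The function $R_{i,j}-R_{i,j+1}$ is a staircase. For $x$ at most the number of balls in the bin, binary search finds a time $t$ at which it equals $x$. Then (6) gives $g_{i,j}(x)=R_{i+1,j+1}(t)-R_{i,j+1}(t)$. Larger values of $x$ are handled by an explicit formula. So $g_{i,j}$ has a circuit of size $s\,k^{O(1)}$. These circuits all call $f$ directly, so their sizes do not compound from row to row.

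By Proposition 8, each $g_{i,j}$ has a program of length $s\,k^{O(1)}$. We evaluate the $O(k^2)$ equations (6) using Lemma 7, with $L=R_{i,j+1}$ and $U=R_{i,j}$. ∎

*Proof of Theorem 5.* Apply Proposition 10 to the rank functions of $S_1,\dots,S_r$ and of the set of odd numbers in $[0,T)$. Concatenate the programs and apply Lemma 6. The vertex of $\mathrm{rk}_{S_i}$ has itinerary $S_i$.

All potentials are constant from time $T$ on, so $P^*_t=\varnothing$ for $t\ge T$. The vertex of the odd numbers changes side at each of the times $1,\dots,T$. By Lemma 2, the iterations start exactly at times $0,\dots,T$.

The construction is explicit, and its constants come from $k^{O(1)}$ evaluations of each given circuit. This gives the time bound. ∎

Theorems 4 and 5 together give the announced characterisation. They also show that cycles add little: up to any time $T$, the itineraries of all vertices of a simple game are reproduced in an acyclic game of size $(n+k)^{O(1)}$.

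## 5 Predicting the run

In this section the input is a simple game, and all numbers are written in binary.

**Theorem 11.**

1. *Given $t$, the set $P^*_t$ can be computed in polynomial time. One can also decide in polynomial time whether a given vertex is ever in $P^*$.*
2. *Deciding whether two given vertices are in $P^*$ in a common iteration is NP-complete.*
3. *Computing the number of iterations is #P-complete, under Turing reductions.*
4. *Given $v$ and $j$, deciding whether iteration $j$ exists and has $v\in P^*$ is PP-hard and belongs to $\mathrm P^{\#\mathrm P}$.*

*The hardness results hold for acyclic games of out-degree at most two.*

*Proof.* **Upper bounds.** The set $P^*_t$ is the support of $\Phi_{t+1}-\Phi_t$. By Lemma 2, a vertex is ever in $P^*$ if and only if $\Phi_{2nN+1}$ is positive on it. So item 1 follows from Theorem 3.

For the other items, a nondeterministic machine can guess $t\le2nN$ and the potentials at times adjacent to $t$, and check them against (2). By Lemma 1, exactly one guess succeeds for each $t$. This puts item 2 in NP. By Lemma 2, it also shows that counting the iterations which start by a given time is in #P. This gives item 3. A binary search with a #P oracle then finds $t_j$, which gives item 4.

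**Lower bounds.** Let $C$ be a circuit with $k$ inputs and $K$ satisfying assignments. Identify assignments with integers $x\in[0,2^k)$, and now put $T=2^{k+1}$. Define

$$S_C=\{2x\mid C(x)=1\}\cup\{2x+1\mid C(x)=0\}.$$

This set is easy to rank: its rank function is $x$ at $2x$, and $x+C(x)$ at $2x+1$. Theorem 5 gives a game with vertices $u,e,o,\top$ whose itineraries are, respectively, $S_C$, the even times below $T$, the odd times below $T$, and $[0,T)$. The itineraries of $u$ and $e$ meet if and only if $K>0$, which proves item 2.

Next, double all weights. By Lemma 1, the new potential at time $2t$ is twice the old one at time $t$. Since increments lie in $\{0,1\}$, the run has the same sets $P^*$, and its iterations start at times $0,2,\dots,2T$.

Add a Max vertex $z$, with an edge of weight $0$ to $o$ and an edge of weight $-1$ to $u$. No edge enters $z$. By Lemma 1 the other potentials are unchanged, and $\Phi_t(z)=\max(\Phi_t(o),\Phi_t(u)-1)$.

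If $C(x)=0$, then $u$, $o$ and $z$ have equal potentials throughout $[4x,4x+4]$. If $C(x)=1$, the potentials are as follows.

| $t-4x$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\Phi_t(o)-2x$ | 0 | 0 | 0 | 1 | 2 |
| $\Phi_t(u)-2x$ | 0 | 1 | 2 | 2 | 2 |
| $\Phi_t(z)-2x$ | 0 | 0 | 1 | 1 | 2 |

So $z$ changes side at the odd times $4x+1$ and $4x+3$ exactly when $C(x)=1$. Nothing changes after time $2T$. By Lemma 2, the run has exactly $T+1+2K$ iterations, which proves item 3.

Finally, $\top$ belongs to $P^*$ in every iteration but the last. Hence iteration $T+2\kappa-1$ exists and selects $\top$ if and only if $K\ge\kappa$. This proves item 4. ∎

Running the algorithm solves the problems of items 2 and 3 in time $O(mB)$, where $B=N+E^++E^-$. Because the overhead in Theorem 5 is only polylogarithmic in $T$, this is hard to improve.

**Theorem 12.** *Let $0<\varepsilon<1$. Suppose that the problem of item 2 or of item 3 can be solved over acyclic games in time $O(mB^{1-\varepsilon}+m^{1-\varepsilon}B)$. Then satisfiability of circuits with $2k$ inputs and size $s$ can be decided in time $2^{(2-\varepsilon)k}s^{O(1)}$. In particular, SETH [IP01] fails.*

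*Proof.* We use the standard splitting of the inputs (see [Wil10]). Given a circuit $D(x,y)$ with $x,y\in\{0,1\}^k$, let $C(x)=\bigvee_yD(x,y)$. This circuit has size $O(2^ks)$, and it is satisfiable if and only if $D$ is.

The games built from $C$ in the previous proof have $m\le2^ks\,k^{O(1)}$ and $B=O(2^k)$, and they are built in time $2^ks\,k^{O(1)}$. Either problem decides whether $K>0$, within the stated time. ∎

## A Proof of Lemma 1

Equation (2) reads $\phi(v)=[\phi(v)+\mathrm{ext}_\phi(v)]_t$. It holds if and only if $0\le\phi\le t$ and, for all $v$,

$$\mathrm{ext}_\phi(v)<0\Longrightarrow\phi(v)=0,\qquad\mathrm{ext}_\phi(v)>0\Longrightarrow\phi(v)=t.$$

*Existence.* These conditions hold for $\Phi_0=0$, and $0\le\Phi_t\le t$ always holds. Suppose they hold at time $t_j$, and let $t=t_j+\theta$ with $\theta\le\delta^j$. Then $\Phi_t=\Phi_{t_j}+\theta\mathbf 1_{P^*}$, where $P^*$ is the set of iteration $j$.

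If $\mathrm{ext}_{\Phi_t}(v)<0$, then $v\in N^*$ because $\theta$ is admissible. The weights leaving $v$ have not decreased since time $t_j$, so its extremal weight was already negative. Hence $\Phi_t(v)=\Phi_{t_j}(v)=0$. Dually, if $\mathrm{ext}_{\Phi_t}(v)>0$, then $v\in P^*$ and $\Phi_t(v)=t_j+\theta=t$.

*Uniqueness.* Let $\phi$ and $\psi$ be solutions. Suppose that $\mu=\max(\phi-\psi)$ is positive, and let $X$ be the set where this maximum is attained. For $v\in X$ we have $\phi(v)>0$ and $\psi(v)<t$, hence $\mathrm{ext}_\phi(v)\ge0\ge\mathrm{ext}_\psi(v)$.

Choose an edge $vv'$ that is extremal for $\phi$ if Max owns $v$, and extremal for $\psi$ if Min does. In both cases $w_\phi(vv')\ge0\ge w_\psi(vv')$. On the other hand,

$$w_\phi(vv')-w_\psi(vv')=(\phi-\psi)(v')-\mu\le0.$$

So $v'\in X$ and $w_\phi(vv')=0$. Following such edges produces a simple cycle of weight zero, a contradiction. Thus $\phi\le\psi$, and by symmetry $\phi=\psi$. ∎

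## B Proof of Lemma 2

(1) The set $P_t^*$ is constant during an iteration. If iterations $j$ and $j+1$ had the same set $P^*$, then the admissibility of $1$ in the latter would make $\delta^j+1$ admissible in the former. This contradicts the definition of $\delta^j$.

(2) Let $t\ge B$, and let $\psi$ be the potential given in the statement, so that $0\le\psi\le t$. By Lemma 1 it suffices to check that $\psi$ satisfies (2).

Let $v$ have finite energy value, and consider an edge $vv'$ with $\mathrm{En}^+(v')=\infty$. By (1), such an edge exists only if Min owns $v$. It satisfies

$$w(vv')+\psi(v')\ge-N+t-E^-\ge E^+\ge\mathrm{En}^+(v).$$

Replacing $\mathrm{En}^+$ by $\psi$ therefore leaves the first equation of (1) valid at $v$. Since $\psi(v)\le t$, this is equation (2) at $v$. Vertices of finite dual-energy value are handled symmetrically.

Consequently $\Phi_{t+1}-\Phi_t$ does not depend on $t\ge B$. By item 1, no iteration starts after time $B$. ∎
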